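# Qualification-free splitting with separately tuned parameters: a construction in the plane and an independence theorem in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combettes's parallel Dykstra-like algorithm minimizes a sum of lower semicontinuous convex functions plus a quadratic term without any qualification condition. We ask whether the quadratic term can be dropped when a method may use complete knowledge of each function taken separately. We consider all schemes that extract countably many data from each function and combine these data continuously. Such a scheme is called universal if it converges weakly to a minimizer whenever the sum is proper and has one.

In dimension at most two, we construct a universal scheme whose data depend on the functions in a Borel way. The same algorithm converges in every finite dimension under a condition on each function alone, which holds for functions with polyhedral domains and for definable functions. In a separable Hilbert space of dimension at least three, no Borel scheme is universal, even for minimizing a function with compact domain under one linear inequality. If the Borel requirement is removed, the existence of a universal scheme in such a space is independent of ZFC, provided ZFC is consistent. For two functions, it is equivalent to a topological property of the unit interval.

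**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 03E35, 47H05, 54H05, 65K05.

**Keywords:** Baire category, continuum hypothesis, Dykstra's algorithm, facial reduction, operator splitting, proximity operator, qualification condition

## 1 Introduction and notation

Throughout, $\mathcal H$ is a separable real Hilbert space, $m\ge 2$ is an integer, and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on $\mathcal H$. For $g\in\Gamma_0(\mathcal H)$ and $r\in\mathcal H$, the minimizer of $g+\|\cdot-r\|^2/2$ is denoted by $\operatorname{prox}_g r$. Given $(f_i)_{1\le i\le m}$ in $\Gamma_0(\mathcal H)$, set

$$f=\frac1m\sum_{i=1}^m f_i\quad\text{and}\quad S=\operatorname{Argmin}f. \tag{1}$$

We call the family $(f_i)_{1\le i\le m}$ *solvable* if $f$ is proper and $S\neq\varnothing$.

A splitting method looks for a point in $S$ by working with the functions one at a time. The usual convergence theorems, such as [6, Theorem 2.5], need more than solvability: they require $\sum_i\partial f_i$ to have a zero. This is secured by a qualification condition on the relative position of the domains. The analysis of Ryu, Liu, and Yin [20] covers problems without multipliers, but it assumes strong duality, which is again a joint property of the functions. On the other hand, Combettes [6, Theorem 4.2] showed that $\operatorname{prox}_f r$ can be computed by splitting as soon as $f$ is proper.

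Our objective is to decide whether joint conditions can be avoided in the same way for all solvable families. The parameters of a splitting method are routinely tuned to the individual functions, through Lipschitz constants or moduli of convexity for instance. A satisfactory answer should therefore allow every kind of individual information, which leads to the following definition.

**Definition 1.1** A *splitting scheme* consists of separable metric spaces $Z_1,\dots,Z_m$, arbitrary maps $\sigma_i\colon\Gamma_0(\mathcal H)\to Z_i$, and a sequence of continuous maps $X_n\colon\operatorname{ran}\sigma_1\times\cdots\times\operatorname{ran}\sigma_m\to\mathcal H$. Its *output* on $(f_i)_{1\le i\le m}$ is the sequence

$$\big(X_n(\sigma_1(f_1),\dots,\sigma_m(f_m))\big)_{n\ge1}. \tag{2}$$

The scheme is *universal* if its output converges weakly to a point in $S$ for every solvable family. It is *Borel* if each $\sigma_i$ is measurable for the σ-algebra generated by the functions $g\mapsto d_{\operatorname{epi}g}(z)$, $z\in\mathcal H\times\mathbb R$.

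Two classes of examples indicate the scope of this definition.

- Fix a countable dense set $E\subset\mathcal H$ and set
$$\pi(g)=(\operatorname{prox}_{\gamma g}z)_{\gamma\in\mathbb Q\cap]0,+\infty[,\ z\in E}, \tag{3}$$
a point in a countable power of $\mathcal H$. By nonexpansiveness and the resolvent identity, $\operatorname{prox}_{\gamma g}z$ depends continuously on $(\gamma,z,\pi(g))$. Hence any algorithm built from proximal steps and continuous operations is a splitting scheme. It remains one if each function supplies a sequence of parameters of its own.
- Suppose that $m$ agents with unlimited computing power each know one function, that they broadcast finitely many bits per round, and that an estimate is formed from the transcript after each round. This is a splitting scheme in which $\sigma_i(f_i)$ lists the replies of agent $i$ to all possible transcripts.

The continuity of $X_n$ is the only restriction on how the functions are coupled. It permits arbitrary tests on data exchanged in finite precision, but it excludes discontinuous tests on exact real data coming from several functions. Some restriction is needed, since otherwise the maps $\sigma_i$ could be injective and $X_1$ could return a solution.

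In Section 2, we embed Combettes's algorithm in an outer loop whose iteration counts are proposed by the functions separately. In Section 3, we construct suitable counts for large classes of functions in finite dimension, and we obtain a universal Borel scheme when $\dim\mathcal H\le2$. In Section 4, we prove that no Borel scheme is universal when $\dim\mathcal H\ge3$. In Section 5, we show that the algorithm of Section 2 can nonetheless be made universal under the continuum hypothesis. We then prove that, when $\dim\mathcal H\ge 3$, the existence of a universal scheme is independent of ZFC, the usual axioms of set theory, assuming these are consistent.

We write $\iota_C$, $d_C$, $\operatorname{ri}C$, and $\operatorname{aff}C$ for the indicator function, distance function, relative interior, and affine hull of a set $C$. The projector onto a nonempty closed convex set $C$ is $P_C$. The $q$-fold composition of a map $\nu$ with itself is $\nu^{[q]}$, with $\nu^{[0]}=\mathrm{Id}$.

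## 2 A Dykstra-like algorithm with separately chosen iteration counts

Let $r\in\mathcal H$ and let $k\ge1$ be an integer. Applied to $(kf_i)_{1\le i\le m}$ with equal weights, the algorithm of [6, Theorem 4.2] reads

$$
z_{1,0}=\cdots=z_{m,0}=r\quad\text{and}\quad(\forall n\in\mathbb N)\quad
\left\lfloor\begin{array}{ll}
y_{i,n}=\operatorname{prox}_{kf_i}z_{i,n}&(1\le i\le m)\\
x_{n+1}=\frac1m\sum_{i=1}^m y_{i,n}&\\
z_{i,n+1}=x_{n+1}+z_{i,n}-y_{i,n}&(1\le i\le m).
\end{array}\right. \tag{4}
$$

That theorem states that $x_n\to\operatorname{prox}_{kf}r$ if $f$ is proper. We shall use the averages

$$T_{k,N}\,r=\frac1N\sum_{n=1}^N x_n. \tag{5}$$

A *schedule* is a nondecreasing map $\nu$ from the positive integers to themselves such that $\nu(k)\ge k^2$ for every $k$. Given schedules $\nu_1,\dots,\nu_m$, our algorithm is

$$\nu=\max_{1\le i\le m}\nu_i,\qquad N_k=\nu^{[k]}(k),\qquad s_k=T_{k,N_k}\,r\quad(k\ge1). \tag{6}$$

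Suppose that a schedule $\nu_g$ has been attached to every $g\in\Gamma_0(\mathcal H)$ and that $\nu_i=\nu_{f_i}$. Then (6) is a splitting scheme with $\sigma_i(g)=(\pi(g),\nu_g)$. Indeed, $N_k$ is a locally constant function of the schedules in the product topology.

For the analysis, let $\boldsymbol{\mathcal H}$ be $\mathcal H^m$ with scalar product $\langle\langle\boldsymbol x\mid\boldsymbol y\rangle\rangle=m^{-1}\sum_i\langle x_i\mid y_i\rangle$ and norm $|||\cdot|||$. Set $\boldsymbol jx=(x,\dots,x)$, $\boldsymbol D=\boldsymbol j(\mathcal H)$, and $\boldsymbol f(\boldsymbol y)=m^{-1}\sum_if_i(y_i)$.

**Lemma 2.1** *In (4), set $\boldsymbol y_n=(y_{i,n})_{1\le i\le m}$ and $\boldsymbol w=N^{-1}\sum_{n=0}^{N-1}\boldsymbol y_n$. Then $P_{\boldsymbol D}\boldsymbol w=\boldsymbol j(T_{k,N}\,r)$ and*

$$(\forall x\in\mathcal H)\quad k\boldsymbol f(\boldsymbol w)+\frac N2d_{\boldsymbol D}^2(\boldsymbol w)+\frac12|||\boldsymbol w-\boldsymbol jr|||^2\le kf(x)+\frac12\|x-r\|^2. \tag{7}$$

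*Proof.* The first assertion follows from $P_{\boldsymbol D}\boldsymbol y_n=\boldsymbol jx_{n+1}$. Set $\Phi=k\boldsymbol f+|||\cdot-\boldsymbol jr|||^2/2$ and $\boldsymbol u_n=(z_{i,n}-r)_{1\le i\le m}$. Since $\Phi$ is 1-strongly convex, its conjugate $\Phi^*$ has a 1-Lipschitz gradient, and (4) becomes

$$\boldsymbol u_0=0,\qquad\boldsymbol y_n=\nabla\Phi^*(\boldsymbol u_n),\qquad\boldsymbol u_{n+1}=\boldsymbol u_n-P_{\boldsymbol D^\perp}\boldsymbol y_n\in\boldsymbol D^\perp.$$

The descent lemma gives $\Phi^*(\boldsymbol u_{n+1})\le\Phi^*(\boldsymbol u_n)-|||\boldsymbol u_{n+1}-\boldsymbol u_n|||^2/2$. Moreover, $-\Phi^*(\boldsymbol u_{n+1})\le\Phi(\boldsymbol jx)$ because $\boldsymbol u_{n+1}\perp\boldsymbol jx$. Therefore

$$
\begin{aligned}
\Phi(\boldsymbol y_n)&=\langle\langle\boldsymbol u_n\mid\boldsymbol u_n-\boldsymbol u_{n+1}\rangle\rangle-\Phi^*(\boldsymbol u_n)\\
&=\tfrac12\big(|||\boldsymbol u_n|||^2-|||\boldsymbol u_{n+1}|||^2+|||\boldsymbol u_{n+1}-\boldsymbol u_n|||^2\big)-\Phi^*(\boldsymbol u_n)\\
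&\le\tfrac12\big(|||\boldsymbol u_n|||^2-|||\boldsymbol u_{n+1}|||^2\big)+\Phi(\boldsymbol jx).
\end{aligned}
$$

Averaging over $0\le n<N$ yields $\Phi(\boldsymbol w)+|||\boldsymbol u_N|||^2/(2N)\le\Phi(\boldsymbol jx)$. Since $\boldsymbol u_N=-NP_{\boldsymbol D^\perp}\boldsymbol w$, this is (7). □

Now let the family be solvable, and set $\mu=\min f$, $a=P_S0$, and

$$(\forall\delta>0)\quad e(\delta)=\mu-\inf\big\{\boldsymbol f(\boldsymbol y)\ \big|\ |||\boldsymbol y-\boldsymbol ja|||\le1,\ d_{\boldsymbol D}(\boldsymbol y)\le\delta\big\}. \tag{8}$$

The function $e$ is nondecreasing. Since $\boldsymbol f$ is bounded below on bounded sets, $0\le e\le e(1)<+\infty$. Weak compactness of the ball and weak lower semicontinuity of $\boldsymbol f$ and $d_{\boldsymbol D}$ give

$$e(\delta)\to0\quad\text{as}\quad\delta\downarrow0. \tag{9}$$

**Proposition 2.2** *Let $(f_i)_{1\le i\le m}$ be solvable, let $r\in\mathcal H$, and let $\nu$ and $(s_k)_{k\ge1}$ be as in (6). Suppose that one of the following holds.*

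(i) *There exists $q\in\mathbb N$ such that $e(1/\nu^{[q]}(k))=O(1/k)$.*

(ii) *$\mathcal H$ is finite dimensional and $S$ is a singleton.*

*Then $s_k\to P_Sr$ strongly.*

*Proof.* Set $\bar x=P_Sr$ and $h_k=\boldsymbol f+(N_k/2k)\,d_{\boldsymbol D}^2$. Let $\boldsymbol w_k$ be the point given by Lemma 2.1 for $N=N_k$. It suffices to show that $\boldsymbol w_k\to\boldsymbol j\bar x$. By (7),

$$kh_k(\boldsymbol w_k)+\tfrac12|||\boldsymbol w_k-\boldsymbol jr|||^2\le k\mu+\tfrac12\|\bar x-r\|^2. \tag{10}$$

In particular, $\varlimsup h_k(\boldsymbol w_k)\le\mu$.

We shall use the following observation. If $(\boldsymbol v_k)$ is bounded and $\varlimsup h_k(\boldsymbol v_k)\le\mu$, then $d_{\boldsymbol D}(\boldsymbol v_k)\to0$ because $N_k/k\to+\infty$. Hence all weak cluster points of $(\boldsymbol v_k)$ lie in $\boldsymbol j(S)$. The same is true along subsequences.

(i): Set $\delta_k=1/\nu^{[q+1]}(k)$. Then $e(\delta_k)=O(1/\nu(k))$, and so $ke(\delta_k)\to0$. For $k\ge q+3$ we have $N_k\ge\delta_k^{-4}$, and hence $N_k\delta_k^2/k\ge k^3$. Distinguishing the cases $d_{\boldsymbol D}\le\delta_k$ and $d_{\boldsymbol D}>\delta_k$, we see that, for $k$ large, $h_k\ge\mu-e(\delta_k)$ on the closed unit ball centered at $\boldsymbol ja$. Since $h_k$ is convex and $h_k(\boldsymbol ja)=\mu$, it follows that

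$$(\forall\boldsymbol y\in\boldsymbol{\mathcal H})\quad h_k(\boldsymbol y)\ge\mu-e(\delta_k)\big(1+|||\boldsymbol y-\boldsymbol ja|||\big).$$

Inserting this in (10), we get

$$|||\boldsymbol w_k-\boldsymbol jr|||^2\le\|\bar x-r\|^2+2ke(\delta_k)\big(1+|||\boldsymbol w_k-\boldsymbol ja|||\big).$$

Thus $(\boldsymbol w_k)$ is bounded and $\varlimsup|||\boldsymbol w_k-\boldsymbol jr|||\le\|\bar x-r\|$. Its weak cluster points lie in $\boldsymbol j(S)$, so they all equal $\boldsymbol j\bar x$. Weak convergence and the last inequality imply strong convergence.

(ii): Here $\bar x=a$. Suppose that $|||\boldsymbol w_k-\boldsymbol ja|||\ge\rho>0$ along a subsequence, and let $\boldsymbol v_k$ be the point of $[\boldsymbol ja,\boldsymbol w_k]$ at distance $\rho$ from $\boldsymbol ja$. By convexity, $\varlimsup h_k(\boldsymbol v_k)\le\mu$. A cluster point of $(\boldsymbol v_k)$ then lies in $\boldsymbol j(S)=\{\boldsymbol ja\}$ and at distance $\rho$ from $\boldsymbol ja$, which is impossible. □

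**Remark 2.3**

(i) The description of (4) as a forward-backward method is known [7, Section 8.4.5], and Lemma 2.1 is a form of the usual averaging estimate for dual gradient methods. Conditions that balance a penalty against a vanishing term, as in Proposition 2.2(i), are familiar from hierarchical minimization [5].

(ii) By (9), suitable schedules exist for each solvable family. However, $e$ depends on the whole family. The issue in what follows is whether $\nu_i$ can be chosen from $f_i$ alone.

(iii) The counts $N_k$ are very large. Our results concern convergence, and no claim of efficiency is made.

## 3 Constructive schedules in finite-dimensional spaces

In this section, $d=\dim\mathcal H<+\infty$. In Section 3.1, we give a condition on each function separately under which (6) converges. In Section 3.2, we show that every function on the plane satisfies it.

### 3.1 Adapted schedules

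Let $g\in\Gamma_0(\mathcal H)$. If $F$ is a nonempty face of $\operatorname{dom}g$, then $F=\operatorname{dom}g\cap\operatorname{aff}F$, and hence $\operatorname{epi}(g+\iota_F)$ is closed.

A *supporting pair* of $g$ consists of a face $F$ of $\operatorname{dom}g$ and an affine function $\ell$ with gradient of norm 1, such that $\ell\ge0$ on $F$ and $F_\ell=\{x\in F\mid\ell(x)=0\}$ has at least two points. For such a pair, consider the property

$$\big(\forall z=(x,\xi)\in\operatorname{epi}(g+\iota_F)\big)\quad\Big[\,\|z\|\le k\ \text{ and }\ \ell(x)\le\frac1n\,\Big]\ \Rightarrow\ d_{\operatorname{epi}(g+\iota_{F_\ell})}(z)<\frac1k. \tag{11}$$

By compactness, for each $k$, property (11) holds for all large $n$. It holds trivially if $F_\ell=F$.

**Definition 3.1** A schedule $\nu$ is *adapted* to $g$ if, for every supporting pair of $g$, property (11) holds with $n=\nu(k)$ for all large $k$. The threshold on $k$ may depend on the pair.

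**Theorem 3.2** *Let $\mathcal H$ be finite dimensional and let $(f_i)_{1\le i\le m}$ be solvable. Suppose that, for every $i$, $\nu_i$ is adapted to $f_i$. Then, for every $r\in\mathcal H$, the sequence defined by (6) converges to $P_Sr$.*

*Proof.* By Proposition 2.2(ii), we may assume that $K=\bigcap_i\operatorname{dom}f_i$ has at least two points. We shall verify condition (i) of that proposition.

We first construct faces $F_i^l\supset K$ of $\operatorname{dom}f_i$, starting from $F_i^0=\operatorname{dom}f_i$. Suppose that $\bigcap_i\operatorname{ri}F_i^l=\varnothing$. Then $\boldsymbol D$ does not meet $\operatorname{ri}\prod_iF_i^l$. By [17, Theorem 11.2], there exists $\boldsymbol v^l\in\boldsymbol D^\perp$ such that $\langle\langle\boldsymbol v^l\mid\cdot\rangle\rangle>0$ on this relative interior. This linear form is nonnegative on $\prod_iF_i^l$ and vanishes at $\boldsymbol ja$. Hence $\langle v_i^l\mid\cdot-a\rangle\ge0$ on $F_i^l$ for every $i$. Set

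$$F_i^{l+1}=\{x\in F_i^l\mid\langle v_i^l\mid x-a\rangle=0\}.$$

This is a face of $\operatorname{dom}f_i$, and it contains $K$ because $\sum_iv_i^l=0$. For at least one $i$, its dimension is smaller than that of $F_i^l$. We therefore reach an index $L\le md$ such that $\bigcap_i\operatorname{ri}F_i^L\ne\varnothing$.

The point $a$ minimizes $\sum_i(f_i+\iota_{F_i^L})=mf$. By the sum rule [17, Theorem 23.8], there exists $\boldsymbol u\in\boldsymbol D^\perp$ such that

$$(\forall i)\quad u_i\in\partial(f_i+\iota_{F_i^L})(a). \tag{12}$$

Now set $k_l=\nu^{[2(L-l)]}(k)$ for $0\le l\le L$. Thus $k_L=k$ and $k_l\ge\nu(k_{l+1})^2\ge k_{l+1}$. Let $\boldsymbol y$ satisfy

$$|||\boldsymbol y-\boldsymbol ja|||\le1,\qquad d_{\boldsymbol D}(\boldsymbol y)\le1/k_0,\qquad\boldsymbol f(\boldsymbol y)\le\mu,$$

and set $z_i^0=(y_i,f_i(y_i))$. Since each $f_i$ is bounded below on bounded sets, $\|z_i^0\|\le R$ for a constant $R$ that is independent of $k$ and $\boldsymbol y$. We claim that, for $k$ beyond a threshold independent of $\boldsymbol y$, there exist points

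$$z_i^l=(y_i^l,\xi_i^l)\in\operatorname{epi}(f_i+\iota_{F_i^l})\quad\text{such that}\quad\|z_i^l-z_i^0\|\le l/k_l\qquad(0\le l\le L). \tag{13}$$

Suppose that (13) holds for some $l<L$. Then $d_{\boldsymbol D}(\boldsymbol y^l)\le(l+1)/k_l$, and hence

$$0\le\langle v_i^l\mid y_i^l-a\rangle\le m\langle\langle\boldsymbol v^l\mid\boldsymbol y^l\rangle\rangle\le\frac{m(l+1)|||\boldsymbol v^l|||}{\nu(k_{l+1})^2}.$$

If $v_i^l=0$, take $z_i^{l+1}=z_i^l$. Otherwise, $F_i^l$ and $\ell=\langle v_i^l\mid\cdot-a\rangle/\|v_i^l\|$ form a supporting pair of $f_i$. For $k$ large, we have $\ell(y_i^l)\le1/\nu_i(k_{l+1})$ and $\|z_i^l\|\le R+L\le k_{l+1}$. Since $\nu_i$ is adapted to $f_i$, there exists $z_i^{l+1}\in\operatorname{epi}(f_i+\iota_{F_i^{l+1}})$ within distance $1/k_{l+1}$ of $z_i^l$. This proves the claim.

Finally, (12) and (13) yield

$$\boldsymbol f(\boldsymbol y)\ge\frac1m\sum_{i=1}^m\xi_i^L-\frac Lk\ge\mu+\langle\langle\boldsymbol u\mid\boldsymbol y^L\rangle\rangle-\frac Lk\ge\mu-\frac{(L+1)|||\boldsymbol u|||+L}{k}.$$

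Hence $e(1/\nu^{[2L]}(k))=O(1/k)$. □

**Proposition 3.3** *Let $\mathcal H$ be finite dimensional. A function $g\in\Gamma_0(\mathcal H)$ admits an adapted schedule in each of the following cases.*

(i) *No nondegenerate segment contained in $\operatorname{dom}g$ lies in the relative boundary of $\operatorname{dom}g$.*

(ii) *$\operatorname{dom}g$ is a closed polyhedron.*

(iii) *$g$ is definable in an o-minimal expansion of the real field.*

*Proof.* (i): Every supporting pair satisfies $F_\ell=F=\operatorname{dom}g$, so every schedule is adapted.

(ii): Let $G$ be a nonempty face of $\operatorname{dom}g$. By compactness, for each $k$ there exists an integer $n_G(k)$ such that every $z=(x,\xi)\in\operatorname{epi}g$ with $\|z\|\le k$ and $d_G(x)\le1/n_G(k)$ satisfies $d_{\operatorname{epi}(g+\iota_G)}(z)<1/k$. For every supporting pair, Hoffman's bound [10] gives a constant $c$ such that $d_{F_\ell}\le c\,\ell$ on $F$. There are finitely many faces, so any schedule with $\nu(k)\ge k\max_Gn_G(k)$ is adapted.

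(iii): Consider the definable family of pairs $(V,\ell)$, where $V$ is an affine subspace and $\ell$ is an affine function that is nonnegative on $F=V\cap\operatorname{dom}g$ and vanishes somewhere on $F$. For real $k\ge1$, let $\theta(V,\ell,k)$ be the infimum of the real numbers $n\ge1$ for which (11) holds. This function is definable, and it is finite by compactness.

The theorem on uniform bounds on growth [8, Appendix C] states that a definable family of functions of one variable is eventually dominated by a single definable function. Thus there exists $\psi$ such that, for every $(V,\ell)$, we have $\theta(V,\ell,k)<\psi(k)$ for all large $k$. Any schedule with $\nu(k)\ge\psi(k)$ is adapted. □

### 3.2 A universal scheme in the plane

**Theorem 3.4** *Suppose that $\dim\mathcal H\le2$. Then there is a Borel map $g\mapsto\nu_g$ on $\Gamma_0(\mathcal H)$ such that $\nu_g$ is adapted to $g$. With these schedules, (6) is a universal Borel scheme.*

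*Proof.* We equip $\Gamma_0(\mathcal H)$ with the topology of epi-convergence. This topology is Polish, its Borel σ-algebra is that of Definition 1.1, and it makes $\pi$ continuous [18, Chapters 4, 7, and 12]. By Theorem 3.2, it is enough to construct the schedules. If $d\le1$, Proposition 3.3(i) applies and we take $\nu_g(k)=k^2$.

Let $d=2$. Let $\Lambda_k(g)$ be the set of affine functions $\ell$ with gradient of norm 1 that are nonnegative on $\operatorname{dom}g$ and for which the segment

$$\{x\in\mathcal H\mid\ell(x)=0,\ \|x\|\le k,\ g(x)\le k\}$$

has length at least $1/k$. These segments lie in the boundary of the bounded convex set $\{x\in\operatorname{dom}g\mid\|x\|\le k\}$, and this boundary has finite length. Segments on distinct lines share at most one point, and each line corresponds to at most two functions $\ell$. Hence $\Lambda_k(g)$ is finite.

Set $\nu_g(0)=1$. For $k\ge1$, let $\nu_g(k)$ be the least integer $n\ge\max\{k^2,\nu_g(k-1)\}$ such that (11) holds with $F=\operatorname{dom}g$ for every $\ell\in\Lambda_k(g)$. If a supporting pair satisfies $F_\ell\ne F$, then $F$ is two-dimensional. Thus $F=\operatorname{dom}g$, and $\ell\in\Lambda_k(g)$ for all large $k$. This shows that $\nu_g$ is adapted to $g$.

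To prove measurability, fix $k$ and $n$. Consider the set of triples $(g,\ell,z)$ such that $\ell\in\Lambda_k(g)$ and $z=(x,\xi)$ violates (11) with $F=\operatorname{dom}g$. The conditions $\ell\in\Lambda_k(g)$, $z\in\operatorname{epi}g$, $\|z\|\le k$, and $\ell(x)\le1/n$ are closed, and the distance in (11) is lower semicontinuous in $(g,\ell,z)$. This set is therefore Borel. Its sections at fixed $g$ are compact because $\Lambda_k(g)$ is finite.

By the Arsenin–Kunugui theorem [11, Theorem 18.18], a Borel subset of a product of Polish spaces with σ-compact sections has a Borel projection. Hence the set of $g$ for which (11) fails for some $\ell\in\Lambda_k(g)$ is Borel. It follows by induction on $k$ that $g\mapsto\nu_g(k)$ is Borel. □

**Remark 3.5**

(i) The chain of faces in the proof of Theorem 3.2 is the facial reduction of Borwein and Wolkowicz [4]. The idea of composing one-step moduli along such a chain comes from the facial residual functions of Lourenço [15] and of Lindstrom, Lourenço, and Pong [14]. An adapted schedule dominates all the relevant moduli of one function at once, so algorithm (6) never has to find the chain.

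(ii) Theorem 3.2 allows the absence of multipliers, a positive duality gap, and an unbounded solution set. The functions may fall under different cases of Proposition 3.3, and they may be definable in different structures.

## 4 An obstruction in dimension three

In this section, $\dim\mathcal H\ge3$. We fix orthonormal vectors $e_1,e_2,e_3$ and write $(\xi,\eta,\zeta)$ for $\xi e_1+\eta e_2+\zeta e_3$. For $t\in[0,1]$, set

$$\ell_t\colon x\mapsto\langle x\mid e_2\rangle-2t\langle x\mid e_1\rangle+t^2\quad\text{and}\quad g_t=\iota_{\{\ell_t\le0\}}. \tag{14}$$

Given a nonempty closed interval $I\subset\mathbb R$, let $C_I=\{(\xi,\eta,\zeta)\mid\xi^2\le\eta\le1,\ \zeta\in I\}$. On $C_I$ we have $\ell_t=(\eta-\xi^2)+(\xi-t)^2\ge0$. Hence

$$C_I\cap\operatorname{dom}g_t=\{(t,t^2,\zeta)\mid\zeta\in I\}. \tag{15}$$

The next lemma prescribes a convex function on all these faces of $C_I$ simultaneously.

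**Lemma 4.1** *Let $(\varphi_j)_{j\in\mathbb N}$ be a nondecreasing sequence of continuous convex functions from $I$ to $[-1,0]$ that converges pointwise to $0$. Let $(U_j)_{j\in\mathbb N}$ be a nonincreasing sequence of relatively open subsets of $[0,1]$ with $U_0=[0,1]$. Then there exists $f_1\in\Gamma_0(\mathcal H)$ with domain $C_I$ such that*

$$(\forall t\in[0,1])(\forall\zeta\in I)\quad f_1(t,t^2,\zeta)=\begin{cases}\varphi_j(\zeta),&\text{if }t\in U_j\smallsetminus U_{j+1};\\0,&\text{if }t\in\bigcap_jU_j.\end{cases} \tag{16}$$

*Proof.* For $s\in U_j$, choose $\rho_{j,s}>0$ such that $[0,1]\cap\,]s-\rho_{j,s},s+\rho_{j,s}[\,\subset U_j$. Set $f_1=+\infty$ outside $C_I$ and, for $x=(\xi,\eta,\zeta)\in C_I$,

$$f_1(x)=\sup_{j\in\mathbb N}\ \sup_{s\in U_j}\Big(\varphi_j(\zeta)-\frac{\ell_s(x)}{\rho_{j,s}^2}\Big).$$

This function is convex and lower semicontinuous, and $-\infty<f_1\le0$ on $C_I$. At $x=(t,t^2,\zeta)$ we have $\ell_s(x)=(t-s)^2$. If $t\in U_j$, the inner supremum is $\varphi_j(\zeta)$, attained at $s=t$. If $t\notin U_j$, it is at most $-1\le\varphi_0(\zeta)$. Hence $f_1(x)=\sup\{\varphi_j(\zeta)\mid t\in U_j\}$, which is (16). □

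**Theorem 4.2** *Suppose that $\dim\mathcal H\ge3$. Consider a splitting scheme for which $t\mapsto\sigma_2(g_t)$ has a continuous restriction to some nonmeager set $Y\subset[0,1]$. Then there exist $f_1\in\Gamma_0(\mathcal H)$ with compact domain and $t\in[0,1]$ such that the family $(f_1,g_t,0,\dots,0)$ is solvable and the output does not converge weakly to a minimizer.*

*Proof.* The boundary of $\overline Y$ in $\mathbb R$ is nowhere dense. Hence $Y$ has a nonmeager intersection with some component $J$ of the interior of $\overline Y$. After replacing $Y$ by $Y\cap J$, we may assume that $Y$ is a dense nonmeager subset of the open interval $J$.

Choose distinct points $(t_j)_{j\in\mathbb N}$ in $Y$ such that both $(t_{2j})_{j\in\mathbb N}$ and $(t_{2j+1})_{j\in\mathbb N}$ are dense in $J$. Apply Lemma 4.1 with

$$I=[-1,1],\qquad\varphi_j(\zeta)=-4^{-j-1}\big(2+(-1)^j\zeta\big),\qquad U_j=[0,1]\smallsetminus\{t_i\mid i<j\}.$$

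The hypotheses hold because $\varphi_j\le-4^{-j-1}\le\varphi_{j+1}$. By (15) and (16), the family $(f_1,g_t,0,\dots,0)$ is solvable for every $t\in[0,1]$. For $t=t_j$, its only minimizer is $(t_j,t_j^2,(-1)^j)$.

Let $\zeta_n(t)$ be the scalar product of $e_3$ with the $n$th term of the output on this family. Each $\zeta_n$ is continuous on $Y$. Suppose that the output converges weakly to a minimizer for every $t\in Y$. Then $(\zeta_n)$ converges pointwise on $Y$ and $\zeta_n(t_j)\to(-1)^j$. The sets

$$Y_N=\{t\in Y\mid(\forall n\ge N)\ |\zeta_n(t)-\zeta_N(t)|\le1/2\}$$

are closed in $Y$ and cover $Y$. Since $Y$ is nonmeager, some $Y_N$ is dense in a nonempty open interval $J'\subset J$, and it then contains $Y\cap J'$. For $t_j\in J'$, it follows that $\zeta_N(t_j)\ge1/2$ when $j$ is even and $\zeta_N(t_j)\le-1/2$ when $j$ is odd. Both sets of points are dense in $J'$, which contradicts the continuity of $\zeta_N$ on $Y$. □

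**Corollary 4.3** *A universal Borel splitting scheme exists on $\mathcal H$ if and only if $\dim\mathcal H\le2$.*

*Proof.* Sufficiency is Theorem 3.4. Let $\dim\mathcal H\ge3$. For every $z$, the function $t\mapsto d_{\operatorname{epi}g_t}(z)$ is continuous. Hence, for a Borel scheme, $t\mapsto\sigma_2(g_t)$ is a Borel map from $[0,1]$ to a separable metric space. Such a map has a continuous restriction to a dense $G_\delta$ set [11, Theorem 8.38], and Theorem 4.2 applies. □

**Remark 4.4**

(i) Theorem 4.2 assumes nothing about $\sigma_1$. It also applies, without any measurability assumption, when $\sigma_2=(\pi,\tau)$ and $\tau$ is invariant under rigid motions of $\mathcal H$, since $\tau(g_t)$ is then constant. Thus no countable collection of geometric invariants of the individual functions can make a continuous proximal algorithm universal.

(ii) The schedule $k\mapsto k^2$ is adapted to every $g_t$. Theorems 3.2 and 4.2 therefore imply that some function on $\mathbb R^3$ with compact domain has no adapted schedule.

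(iii) Theorem 4.2 remains true if the maps $X_n$ depend measurably on a random seed and only almost sure convergence is required. It suffices to replace $\zeta_n$ by the expectation of its projection onto $[-1,1]$ and to use dominated convergence.

(iv) The impossibility theorems of Ryu [19] and of Adly, Bourdin, and Caubet [1, Appendix A] concern methods or formulas of a prescribed algebraic form. Lower bounds on the number of limits needed to solve a problem are the subject of the solvability complexity index [9]. Refining the topology of each factor of a product separately, as the maps $\sigma_i$ do, is the idea behind potential Borel classes [13]. The last step in the proof of Theorem 4.2 is Baire's classical argument on pointwise limits.

## 5 Universal schemes and the axioms of set theory

We now drop the Borel requirement. Section 5.1 contains the independence theorem. Section 5.2 identifies the exact set-theoretic content of the problem for two functions.

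We shall use the following coding. Identify $\mathbb K=\{0,1\}^{\mathbb N}$ with the Cantor set in $[0,1]$. If $Z$ is a separable metric space with countable base $(B_l)_{l\in\mathbb N}$, define $c_Z\colon Z\to\mathbb K$ by $c_Z(z)=(1_{B_l}(z))_{l\in\mathbb N}$. Every open subset of $Z$ is the inverse image under $c_Z$ of an open subset of $\mathbb K$. The same statement then holds for $F_\sigma$ sets and for $G_{\delta\sigma}$ sets.

### 5.1 The independence theorem

**Theorem 5.1** *Assume the continuum hypothesis. Then one can attach a schedule $\nu_g$ to every $g\in\Gamma_0(\mathcal H)$ with the following property. For every $m\ge2$, every solvable family $(f_i)_{1\le i\le m}$, and every $r\in\mathcal H$, algorithm (6) with $\nu_i=\nu_{f_i}$ converges strongly to $P_Sr$.*

*Proof.* For each finite solvable family $\mathcal F$, let $e_{\mathcal F}$ be the function (8). By (9), there is a schedule $\nu_{\mathcal F}$ such that $e_{\mathcal F}(1/\nu_{\mathcal F}(k))\le1/k$ for all $k$.

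Since $\mathcal H$ is separable, $\Gamma_0(\mathcal H)$ has the cardinality of the continuum. It therefore carries a well-ordering $\preccurlyeq$ in which every element has at most countably many predecessors. For a given $g$, at most countably many finite solvable families $\mathcal F$ have all their members $\preccurlyeq g$. By diagonalization, choose a schedule $\nu_g$ that eventually dominates each of the corresponding $\nu_{\mathcal F}$.

Now let $\mathcal F=(f_i)_{1\le i\le m}$ be solvable and let $g$ be its largest member for $\preccurlyeq$. In (6), we have $\nu(k)\ge\nu_g(k)\ge\nu_{\mathcal F}(k)$ for $k$ large. Hence Proposition 2.2(i) applies with $q=1$. □

In the other direction we need a theorem of Shelah.

**Proposition 5.2** [21] *If ZFC is consistent, then so is ZFC together with the statement that every function from $\mathbb R$ to $\mathbb R$ has a continuous restriction to some nonmeager set.*

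**Theorem 5.3** *Assume that ZFC is consistent. Let $m\ge2$, and let $\mathcal H$ be $\ell^2$ or $\mathbb R^d$ with $d\ge3$. Then the existence of a universal splitting scheme for $m$ functions on $\mathcal H$ can be neither proved nor refuted in ZFC. The same is true of the existence of an assignment $g\mapsto\nu_g$ that makes algorithm (6) universal.*

*Proof.* The continuum hypothesis is consistent with ZFC by Gödel's theorem [12]. Under it, both statements hold by Theorem 5.1.

Now assume the statement in Proposition 5.2 and consider any splitting scheme. Since $]0,1[$ is homeomorphic to $\mathbb R$, the real function $t\mapsto c_{Z_2}(\sigma_2(g_t))$ has a continuous restriction to a nonmeager set $Y\subset\,]0,1[$. Open subsets of $Z_2$ are inverse images of open sets under $c_{Z_2}$, so the restriction of $t\mapsto\sigma_2(g_t)$ to $Y$ is continuous as well. By Theorem 4.2, the scheme is not universal. Thus both statements fail. □

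### 5.2 An equivalent statement for two functions

**Theorem 5.4** *Suppose that $\dim\mathcal H\ge3$ and $m=2$. Then the following are equivalent in ZFC.*

(i) *There is a splitting scheme that converges strongly to the minimizer of minimal norm for every solvable pair.*

(ii) *There is a universal splitting scheme.*

(iii) *There is a splitting scheme that converges weakly to a minimizer for every solvable pair of the form $(f_1,g_t)$, where $t\in[0,1]$.*

(iv) *The interval $[0,1]$ has a separable metrizable topology, finer than the usual one, in which every usual $G_\delta$ set is an $F_\sigma$ set.*

*Proof.* (i)⇒(ii)⇒(iii): Clear.

(iii)⇒(iv): Let $\mathcal T$ be the topology induced on $[0,1]$ by the injection $t\mapsto(t,\sigma_2(g_t))$ into $[0,1]\times Z_2$. It is separable, metrizable, and finer than the usual topology. Let $G=\bigcap_jU_j$ be a usual $G_\delta$ set, with $(U_j)$ as in Lemma 4.1. Apply that lemma with

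$$I=[0,+\infty[\quad\text{and}\quad\varphi_j(\zeta)=-\min\{\zeta/(j+1),1\}.$$

Every pair $(f_1,g_t)$ is then solvable. Let $\zeta(t)$ be the third coordinate of the weak limit of the output. The function $\zeta$ is a pointwise limit of $\mathcal T$-continuous functions, so each set $\{\zeta<j\}$ is $F_\sigma$ for $\mathcal T$.

If $t\in U_j\smallsetminus G$, then $t\in U_i\smallsetminus U_{i+1}$ for some $i\ge j$. In that case $\zeta(t)$ minimizes $\varphi_i$, and hence $\zeta(t)\ge i+1>j$. Therefore

$$G=\bigcup_{j\in\mathbb N}\big(U_j\cap\{\zeta<j\}\big),$$

which is an $F_\sigma$ set for $\mathcal T$.

(iv)⇒(i): Let $W$ be $[0,1]$ with the topology in (iv), let $Z=\operatorname{ran}\pi$, and set $\sigma_2=c_W\circ c_Z\circ\pi$. Every $G_{\delta\sigma}$ subset of $\mathbb K$ is $F_\sigma$ in $W$. Hence, for every $G_{\delta\sigma}$ set $A\subset Z$, there is an $F_\sigma$ set $A'\subset\mathbb K$ such that

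$$\pi^{-1}(A)=\sigma_2^{-1}(A'). \tag{17}$$

Fix $f_1\in\Gamma_0(\mathcal H)$. The point $T_{k,N}0$ associated with the pair $(f_1,g)$ depends continuously on $\pi(g)$. If this pair is solvable, let $a(g)$ be its minimizer of minimal norm. By [6, Theorem 4.2] and the convergence of Tikhonov regularization [2, Chapter 23],

$$a(g)=\lim_{k}\lim_{N}T_{k,N}0$$

in norm. Consequently, for $b\in E$ and $q\in\mathbb N$, the inequality $\|a(g)-b\|<2^{-q}$ holds if and only if

$$(\exists\,\rho\in\mathbb Q\cap\,]0,2^{-q}[)(\exists\,k_0)(\forall k\ge k_0)(\forall N_0)(\exists\,N\ge N_0)\quad\|T_{k,N}0-b\|<\rho.$$

This is a $G_{\delta\sigma}$ condition on $\pi(g)$. We apply (17) for each $b\in E$ and enumerate the closed pieces of the resulting $F_\sigma$ sets. For each $q$, this gives closed sets $(A_{q,l})_{l\in\mathbb N}$ in $\mathbb K$ and points $(b_{q,l})_{l\in\mathbb N}$ in $E$ such that, whenever $(f_1,g)$ is solvable,

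$$\sigma_2(g)\in\bigcup_{l}A_{q,l}\qquad\text{and}\qquad\big[\,\sigma_2(g)\in A_{q,l}\ \Rightarrow\ \|a(g)-b_{q,l}\|<2^{-q}\,\big]. \tag{18}$$

Let $\sigma_1(f_1)$ record the points $b_{q,l}$ and, for each $(q,l)$ and each finite binary word, whether that word is a prefix of an element of $A_{q,l}$. This is a point in a countable product of countable discrete spaces.

We now define $X_n$. For $q\le n$, let $l$ be the least index in $\{0,\dots,n\}$ such that the first $n$ digits of $\sigma_2(g)$ form a prefix of an element of $A_{q,l}$, with $l=n$ if there is no such index. Set $p_{q,n}=b_{q,l}$. The value of $X_n$ is $p_{q,n}$, where $q\le n$ is the largest index such that

$$(\forall i\le q)\quad\|p_{i,n}-p_{q,n}\|\le2^{1-i}. \tag{19}$$

This value depends on finitely many discrete coordinates, so $X_n$ is continuous.

Let $(f_1,g)$ be solvable and fix $Q\in\mathbb N$. Since the sets $A_{i,l}$ are closed, for each $i\le Q$ the selected index is eventually the least $l$ such that $\sigma_2(g)\in A_{i,l}$. By (18), for $n$ large we have $\|p_{i,n}-a(g)\|<2^{-i}$ for all $i\le Q$. Then $q=Q$ satisfies (19), so the selected $q$ is at least $Q$. By (19) with $i=Q$, the $n$th term of the output lies within $2^{1-Q}$ of $p_{Q,n}$, and hence within $3\cdot2^{-Q}$ of $a(g)$. Since $Q$ is arbitrary, the output converges strongly to $a(g)$. □

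**Remark 5.5**

(i) Condition (iv) in Theorem 5.4 does not involve $\mathcal H$. A universal scheme for two functions therefore exists on $\ell^2$ as soon as some scheme solves all solvable pairs $(f_1,g_t)$ on $\mathbb R^3$. We do not know whether (iv) yields a universal scheme when $m\ge3$.

(ii) The proof of Theorem 5.1 needs only that every family of fewer than $2^{\aleph_0}$ integer sequences be eventually dominated by one sequence. It is therefore also valid under Martin's axiom. The device of letting the last element of a well-ordered tuple account for the others goes back to Sierpiński. It underlies the theorem that, under the continuum hypothesis, every subset of the plane belongs to the σ-algebra generated by arbitrary rectangles [16].

(iii) Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff [3] proved an independence theorem of a similar kind for the existence of a learning rule. Their argument, which is based on sample compression, is different from the one given here.
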